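# The Cost of Replacement: Worst-Case Size of the Residual Bootstrap under Exchangeable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual permutation test for a regression coefficient is asymptotically valid when the errors are exchangeable with finite variance, $p/n\to0$, and the statistic is not degenerate. We ask how much of this guarantee survives when the residuals are drawn with replacement. Under the same assumptions, the one-sided residual bootstrap test at level $\alpha<1/2$ has worst-case asymptotic size between $\frac13\alpha\sqrt{\log(1/\alpha)}$ and $C\alpha\log^C(e/\alpha)$, for a universal constant $C$. The inflation factor is therefore unbounded but only polylogarithmic; we do not determine the exact exponent. The upper bound comes from a finite-sample inequality that compares the permutation and bootstrap tails of any weighted sum at the same threshold. We also characterize the designs for which the bootstrap remains valid at every level. Finally, studentization removes the guarantee altogether: the one-sided bootstrap-$t$ test has worst-case asymptotic size one at every level.

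## 1 Introduction

Consider the linear model $y=X\beta+\varepsilon$, where $X$ is a fixed $n\times p$ matrix and the errors satisfy the invariance

$$\varepsilon\overset{d}{=}\mathsf g\varepsilon\quad\text{for every permutation matrix }\mathsf g.\tag{1}$$

If a coefficient is zero, its least squares estimate equals $T_n=q^\top\varepsilon$ for known weights $q$. There are two standard ways to calibrate $T_n$ from the residuals $\hat\varepsilon$. They compare it with

$$\sum_i q_i\hat\varepsilon_{\pi(i)}\qquad\text{or}\qquad T_n^*=\sum_i q_i\hat\varepsilon_{J_i}.\tag{2}$$

Here and below, $\pi$ is a uniform permutation of $[n]=\{1,\dots,n\}$, and $J_1,\dots,J_n$ are i.i.d. uniform on $[n]$. The first choice gives the residual permutation test and the second gives the residual bootstrap.

Toulis (2019, Theorem 4) proved that the permutation test is asymptotically valid under (1) when $p/n\to0$, subject to moment and non-degeneracy assumptions. His result needs neither independence nor a limit law. Since the procedures in (2) differ only in replacement, he also reads the theory as supplying validity conditions for the bootstrap under invariance (his Section 4.2 and the remark after his Theorem 4). His theorem itself concerns permutations. This paper studies how far it extends to the bootstrap.

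### 1.1 Overview of main results

Let $\mathrm{Size}(\alpha)$ be the worst asymptotic size of the one-sided bootstrap test under these assumptions. Theorem 1 shows that, for $\alpha<1/2$,

$$\tfrac13\,\alpha\sqrt{\log(1/\alpha)}\ \le\ \mathrm{Size}(\alpha)\ \le\ C\alpha\log^C(e/\alpha).\tag{3}$$

The lower bound rules out validity, and also any guarantee of the form "size at most a constant times $\alpha$". At the 5% level, the worst-case size exceeds 14%.

The upper bound is the harder part. It rests on Theorem 2, which states that for all $n$, all $q,v\in\mathbb R^n$ and all $t$,

$$\mathbb P\Big(\sum_i q_iv_{\pi(i)}\ge t\Big)\le Cb\log^C(e/b),\qquad\text{where } b=\mathbb P\Big(\sum_i q_iv_{J_i}\ge t\Big).\tag{4}$$

The weights may have both signs, the two thresholds are equal, and $C$ does not depend on $n$.

Theorem 3 shows that a sequence of designs gives validity at all levels, for all errors meeting the assumptions, if and only if $\|q\|_1=o(\sqrt n\,\|q\|_2)$. Theorem 4 shows that the upper bound in (3) has no analogue for the studentized statistic.

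### 1.2 Related work

Freedman (1981) and Bickel and Freedman (1983) justified the residual bootstrap for i.i.d. errors with finite variance. Romano (1989) gave conditions under which bootstrap and randomization tests agree asymptotically.

The methods are known to separate when a few observations dominate. Athreya (1987) and Knight (1989) showed that the bootstrap of a heavy-tailed mean is inconsistent, because each extreme value is drawn a Poisson number of times. LePage and Podgórski (1996) showed that permuting regression residuals avoids this problem. Janssen and Pauls (2003) described the limit laws of general linear resampling statistics and tied conditional correctness to asymptotic normality. Our examples use the same Poisson mechanism. The contribution here is to bound the resulting size, from both sides, over the whole exchangeable model.

For equal weights, Hoeffding (1963, Theorem 4) compared sampling with and without replacement in convex order. Regression weights have both signs, and that comparison then fails. Barber (2024) proved Hoeffding and Bernstein inequalities for such weights. Those bounds involve ranges and variances, whereas control of a bootstrap $p$-value requires comparison with the actual bootstrap tail. We know of no earlier inequality of type (4) for signed weights. The closest analogue concerns sign symmetry: Rademacher sums have tails within a constant factor of Gaussian tails (Pinelis, 1994; Bentkus and Dzindzalieva, 2015). In our problem no constant factor suffices.

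Pötscher and Preinerstorfer (2020) found severe size failures of bootstrap tests under heteroskedasticity. Our size-one example has exchangeable errors and vanishing leverage, and the corresponding permutation test is valid in finite samples.

## 2 Main Results

### 2.1 The procedure

Assume that $X$ has full column rank and contains an intercept. We test $H_0:\beta_j=0$ for a coefficient other than the intercept. Then $q=X(X^\top X)^{-1}e_j$ and $\sum_iq_i=0$. All probabilities are computed under $H_0$.

Let $H_X$ be the projection onto the columns of $X$. The residuals are $\hat\varepsilon=(I-H)y$, where $H$ is either $H_X$ or the projection onto all columns except the $j$th. The second choice gives *restricted* residuals. Our theorems hold for both choices. We use the exact bootstrap $p$-value, without Monte Carlo error:

$$\mathrm{pv}_n=\mathbb P(T_n^*\ge T_n\mid y),\qquad \phi_n=\mathbb 1\{\mathrm{pv}_n\le\alpha\}.$$

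### 2.2 Sketch of main argument

Suppose that $k$ errors equal one and the rest are negligible. Suppose also that a fraction $\theta$ of the weights are near one, while almost all the others are very negative. Then $T_n\ge k$ with probability about $\theta^k$.

A bootstrap sample contains a Poisson$(k)$ number of outliers. With fewer than $k$, it cannot reach the threshold. With more than $k$, each extra outlier must avoid the negative weights, at a further cost of $\theta$. Only counts close to $k$ contribute, so the bootstrap tail has order $\theta^k/\sqrt k$. Taking $k$ of order $\log(1/\alpha)$ gives the lower bound.

For the upper bound, we condition on a few unusually large summands. Chernoff's bound for the remaining bootstrap sum is then accurate up to a polylogarithmic factor. This reduces (4) to a comparison of moment generating functions, which we carry out with two inequalities for permanents.

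### 2.3 Assumptions and main result

Let $\sigma_n^2=\operatorname{Var}(T_n)$. Following Toulis, define the spacing $\Lambda_n=q^\top G\varepsilon-q^\top G'\varepsilon$, where $G,G'$ are independent uniform permutation matrices. We call a sequence of models *regular* if:

- **(A1)** The errors satisfy (1) and have finite second moments, and $\sigma_n>0$.
- **(A2)** $p/n\to0$.
- **(A3)** $\mathbb P(|\Lambda_n|\le\delta_n\sigma_n)\to0$ for every positive sequence $\delta_n\to0$.

Toulis also excludes ties between the values of the statistic at distinct permutations. Our upper bounds do not need that assumption, and the examples in Theorems 1 and 4 satisfy it.

Define $\mathrm{Size}(\alpha)$ as the supremum of $\limsup_n\mathbb E(\phi_n)$ over regular sequences.

**Theorem 1.** *There is a universal constant $C$ such that, for $0<\alpha<1/2$,*

$$\max\Big\{\log(1+e\alpha),\ \tfrac13\alpha\sqrt{\log(1/\alpha)}\Big\}\le \mathrm{Size}(\alpha)\le C\alpha\log^C(e/\alpha).$$

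*Moreover, $\mathrm{Size}(0.05)\ge9/64$. The lower bounds hold even among models with $p=2$, a bounded regressor, and maximal leverage $O(1/n)$.*

**Remark 1.** (a) Since $\log(1+e\alpha)>\alpha$, validity fails at every level below $1/2$.

(b) The errors in the examples contain a fixed number of outliers. They are exchangeable but not independent, so the classical i.i.d. theory does not apply to them.

## 3 Non-asymptotic analysis

Call an $n\times n$ matrix *monotone* if each row is either nondecreasing or nonincreasing. The direction may vary between rows. After sorting $v$, the matrix $(q_iv_j)$ is monotone.

For $C\ge1$, put $\Psi(b)=\min\{1,Cb\log^C(e/b)\}$ on $(0,1]$, with $\Psi(0)=0$ and $\Psi(b)=1$ for $b>1$. This function is continuous and nondecreasing.

**Theorem 2.** *There is a universal choice of $C$ for which the following hold.*

*(a) For every $n$, every monotone matrix $(a_{ij})$ and every $t\in\mathbb R$,*

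$$\mathbb P\Big(\sum_ia_{i\pi(i)}\ge t\Big)\le\Psi\Big\{\mathbb P\Big(\sum_ia_{iJ_i}\ge t\Big)\Big\}.$$

*(b) Under (A1), for all $n$ and all $\delta,\eta>0$,*

$$\mathbb E(\phi_n)\le\Psi(\alpha+\eta)+\eta+\frac1\eta\Big\{\mathbb P(|\Lambda_n|\le\delta\sigma_n)+\frac{p}{n\delta^2}\Big\}.$$

*If $p=2$ and restricted residuals are used, then (1) alone implies $\mathbb E(\phi_n)\le\Psi(\alpha)$.*

**Remark 2.** (a) Part (a) is false for general matrices. For the identity matrix and $t=n$, the two probabilities are $1/n!$ and $n^{-n}$. Their ratio is exponential in $n$, whereas $\log(1/b)=n\log n$.

(b) The proof gives a large $C$. The theorem describes the order of the distortion and is not intended as a numerical correction.

## 4 Designs and studentization

### 4.1 Designs that preserve validity

Define
$$\chi_n=\frac{\|q\|_1^2}{n\|q\|_2^2}\in(0,1].$$
This measures the fraction of the observations on which the estimate effectively depends.

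**Theorem 3.** *Fix a sequence of designs with $p/n\to0$.*

*(a) If $\chi_n\to0$, then $\limsup_n\mathbb E(\phi_n)\le\alpha$ for every $\alpha\in(0,1)$ and every error sequence satisfying (A1) and (A3).*

*(b) Otherwise, $\limsup_n\mathbb E(\phi_n)>\alpha$ for some $\alpha<1/2$ and some error sequence satisfying (A1) and (A3).*

**Example 1.** Toulis (2019, Section 4.4) considers a simple regression whose regressor is constant except at one highly leveraged observation. There $\chi_n\le4/n$, so the bootstrap is valid for all regular errors. For an i.i.d. regressor with finite positive variance, $\chi_n$ has a positive limit almost surely. Thus the ordinary design is the one on which the guarantee fails.

### 4.2 The studentized bootstrap

Consider the heteroskedasticity-robust statistic

$$t_n^s(u)=\frac{q^\top u}{(\sum_iq_i^2\tilde u_i^2)^{1/2}},\qquad \tilde u=(I-H_X)u,$$

set to zero if the denominator vanishes. Write $\hat\varepsilon_J=(\hat\varepsilon_{J_i})_{i\le n}$. The bootstrap-$t$ test $\phi_n^s$ rejects when $\mathbb P\{t_n^s(\hat\varepsilon_J)\ge t_n^s(y)\mid y\}\le\alpha$.

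**Theorem 4.** *For all $\alpha,\delta\in(0,1)$, there is a regular sequence with $p=2$, a bounded regressor and maximal leverage $O(1/n)$ such that*
$$\liminf_n\mathbb E(\phi_n^s)\ge1-\delta.$$

**Remark 3.** (a) With $p=2$, the restricted residuals are $\varepsilon_i-\bar\varepsilon$. The permutation test based on $t_n^s$ and these residuals is therefore valid for every $n$ in the same models.

(b) The failure occurs because the observed statistic, which is negative, lies at essentially the top of its own bootstrap distribution. Applying the theorem at $\alpha/2$ covers equal-tailed two-sided tests. It does not cover tests based on $|t_n^s|$.

## 5 Concluding remarks

Under exchangeability and the regularity conditions above, drawing residuals with replacement inflates the worst-case size by a power of $\log(1/\alpha)$. Studentizing the one-sided test raises the worst-case size to one. These results favor permutations when exchangeability is the working assumption.

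The exact power in (3) remains open, and we conjecture that it is $1/2$. It is also open whether the bootstrap test based on $|t_n^s|$ has a worst-case size that vanishes with $\alpha$.

## A Proof of Theorem 1

For the upper bound, apply Theorem 2(b) with $\delta=(p/n)^{1/4}$. Let $n\to\infty$ and then $\eta\to0$. The rest of this appendix proves the lower bounds.

### A.1 Models with finitely many outliers

Fix $v_1,\dots,v_d>0$ and a continuous law $Q$ with bounded support and mean zero. Take the quantiles of $Q$ at $i/(n+1)$, center them, and call the resulting vector $x$. The design consists of the intercept and $x$. The errors are

$$\varepsilon=z+\zeta/n,$$

where $z$ is a uniform rearrangement of $(v_1,\dots,v_d,0,\dots,0)$ and, independently, the $\zeta_i$ are i.i.d. uniform on $[-1,1]$.

Rescaling $q$ does not change the tests, so we take $q=x$. Put $A(u)=x^\top u$ and $B(u)=\sum_ix_i^2\tilde u_i^2$. Let $\xi_l,\xi_{lk}\sim Q$ and $N_l\sim\mathrm{Poisson}(1)$ all be independent.

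**Lemma 1.** *This sequence is regular, almost surely has no ties, and has maximal leverage $O(1/n)$. Moreover,*

$$(A,B)(\varepsilon)\Rightarrow\sum_{l\le d}(v_l\xi_l,\ v_l^2\xi_l^2),$$

*and, conditionally on any sequence of realizations of $\varepsilon$,*

$$(A,B)(\hat\varepsilon_J)\Rightarrow\sum_{l\le d}\sum_{k\le N_l}(v_l\xi_{lk},\ v_l^2\xi_{lk}^2).$$

*Proof.* The entries of $H$ and $H_X$ are $O(1/n)$, and $\|\varepsilon\|_1=O(1)$. Hence $\|\hat\varepsilon-z\|_\infty=O(1/n)$, uniformly over realizations. Since $\sum_ix_i=0$, the difference $A(\hat\varepsilon_J)-A(z_J)$ has conditional mean zero and variance $O(1/n)$. Also $\|\hat\varepsilon_J\|_1=O_P(1)$, so $(I-H_X)\hat\varepsilon_J-z_J$ has sup norm $O_P(1/n)$. Thus

$$(A,B)(\hat\varepsilon_J)=\sum_i(x_iz_{J_i},\ x_i^2z_{J_i}^2)+o_P(1).$$

The numbers of draws of the $d$ outliers converge to independent Poisson(1) variables. Given these numbers, the rows receiving the outliers form a simple random sample. This gives the second limit. The first follows in the same way, with each outlier used once.

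Similarly, $\Lambda_n\Rightarrow\sum_lv_l(\xi_l-\xi_l')$ for independent copies $\xi_l'$. This law is continuous and $\sigma_n=O(1)$, so (A3) holds. Ties have probability zero because the $x_i$ are distinct and $\varepsilon$ has a density. ∎

By the portmanteau theorem, a closed set with probability below $\alpha$ under the second limit has bootstrap probability below $\alpha$ for all large $n$ and all realizations.

### A.2 Main proof

Take $d=k$ and $v_1=\dots=v_k=1$. For $\theta\in(0,1)$, define

$$b_k(\theta)=e^{-k}\sum_{l\ge k}\frac{(k\theta)^l}{l!}.$$

We claim that

$$b_k(\theta)<\alpha\quad\Longrightarrow\quad\mathrm{Size}(\alpha)\ge\theta^k.\tag{5}$$

Let $Q$ be a mixture of three uniform laws. It has mass $\theta$ on $[1,1+1/k]$, mass $1-\theta-\eta$ on $[-M-1,-M]$, and mass $\eta$ on a unit interval placed so that the mean is zero. By Lemma 1, $\liminf_n\mathbb P\{A(\varepsilon)>k\}\ge\theta^k$.

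In the bootstrap limit, the numbers of terms from the three components are independent Poisson variables. Let $N\sim\mathrm{Poisson}(k\theta)$ be the first of them. Since $(k-1)(1+1/k)<k$, the probability that the sum reaches $k$ is at most

$$k\eta+\mathbb P(2N\ge M)+e^{-k(1-\theta-\eta)}\,\mathbb P(N\ge k).$$

This tends to $b_k(\theta)$ as $\eta\to0$ and $M\to\infty$. Fix $\eta$ and $M$ for which it is below $\alpha$. For large $n$, the test then rejects whenever $A(\varepsilon)\ge k$, which proves (5).

Taking $k=1$ gives the bound $\log(1+e\alpha)$. Taking $k=2$ and $\theta=3/8$ gives $9/64$ at level $0.05$, because $e^{-2}(e^{3/4}-7/4)<0.0497$.

Finally, $e^{-k}k^l/l!\le(2\pi k)^{-1/2}$ for all $l$, so $b_k(1/2)<2^{-k}/\sqrt k$. Let $k$ be the least positive integer with $2^{-k}/\sqrt k\le\alpha$. Then $k\ge2$, and $k\ge\log(1/\alpha)$ because $2^k\sqrt k\le e^k$. By minimality,

$$\mathrm{Size}(\alpha)\ge2^{-k}>\tfrac12\alpha\sqrt{k-1}\ge\tfrac13\alpha\sqrt{\log(1/\alpha)}.\qquad∎$$

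## B Proof of Theorem 2

### B.1 Notation and three lemmas

The letter $C$ denotes universal constants that may change from line to line. A bar denotes an average over columns. Let $\psi(x)=x\log x-x+1\ge0$.

The first lemma reverses Chernoff's bound by Cramér's method of exponential tilting. It uses the Berry–Esseen theorem: for independent centered $Y_i$ with total variance $\sigma^2$, the distribution function of $\sum_iY_i/\sigma$ is uniformly within $C\sigma^{-3}\sum_i\mathbb E|Y_i|^3$ of the standard normal one.

**Lemma 2.** *Let $Z=\sum_iZ_i$ be a finite sum of independent, finitely supported variables. For $\lambda\ge0$, put*
$$f_i=\frac{e^{\lambda Z_i}}{\mathbb Ee^{\lambda Z_i}},\qquad K(\lambda)=\sum_i\mathbb E\psi(f_i).$$
*Let $M>0$ and $F\ge\max(M,3)$. Suppose that $f_i\le F$ for all $i$ whenever $K(\lambda)\le M$. Then for every $t$ there is $\lambda\ge0$ with $K(\lambda)\le M$ and*

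$$\mathbb Ee^{\lambda(Z-t)}\le F^C\{\mathbb P(Z\ge t)+e^{-M}\}.$$

*Proof.* Let $\mathbb P_\lambda$ have density $\prod_if_i$, and put $s(\lambda)=\mathbb E_\lambda Z$ and $B=\log F\ge1$. We first show that, for a universal $C_1$,

$$K(\lambda)\le M\quad\Longrightarrow\quad\mathbb P_\lambda\{|\lambda(Z-s(\lambda))|\le C_1B\}\ge F^{-C}.\tag{6}$$

Write $\ell_i=\log f_i\le B$ and $k_i=\mathbb E_\lambda\ell_i=\mathbb E\psi(f_i)\in[0,B]$. Then $\lambda(Z-s(\lambda))=\sum_i(\ell_i-k_i)$. Let $\sigma^2$ be the variance of this sum under $\mathbb P_\lambda$. Since $x\log^2x\le CB\psi(x)$ on $(0,F]$, we have $\sigma^2\le CBF$.

On $\{\ell_i\ge-B\}$, we have $|\ell_i-k_i|\le2B$. On the complement, $f_i|\ell_i-k_i|^3\le CB^3/F$ and $\psi(f_i)\ge1/4$. As $\sum_ik_i\le F$, it follows that

$$\sum_i\mathbb E_\lambda|\ell_i-k_i|^3\le2B\sigma^2+CB^3.$$

Take $C_1\ge2$. If $\sigma\le C_1B/2$, Chebyshev's inequality gives (6). Otherwise, Berry–Esseen bounds the probability below by $(C_1/10-C)B/\sigma$, with $C$ independent of $C_1$. For large $C_1$ this is at least $B/\sigma\ge F^{-C}$. This proves (6).

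Now put $g(\lambda)=\lambda(s(\lambda)-t)$, so that $\mathbb Ee^{\lambda(Z-t)}=e^{g(\lambda)-K(\lambda)}$. Both $g$ and $K$ are continuous and vanish at zero. Increase $\lambda$ until $K=M$ or $g=C_1B$.

- If $K=M$ occurs first, then $\mathbb Ee^{\lambda(Z-t)}\le F^{C_1}e^{-M}$.
- If $g=C_1B$ occurs first, the event in (6) implies $0\le\lambda(Z-t)\le2C_1B$. Undoing the tilt gives $\mathbb P(Z\ge t)\ge F^{-2C_1-C}\,\mathbb Ee^{\lambda(Z-t)}$.
- If neither occurs, then $\max Z\le t$, because $s(\lambda)\to\max Z$. Hence $\mathbb Ee^{\lambda(Z-t)}\to\mathbb P(Z\ge t)$, and any large $\lambda$ works. ∎

**Lemma 3.** *If each of $g_1,\dots,g_n:[n]\to[0,\infty)$ is monotone, then*
$$\mathbb E\prod_ig_i(\pi(i))\le e^2n^2\prod_i\bar g_i.$$

*Proof.* Both sides are linear in each $g_i$. We may therefore assume that each $g_i$ is the uniform probability vector on an interval $\{1,\dots,c_i\}$ (a left row) or $\{d_i,\dots,n\}$ (a right row). Since $n^n/n!\le e^n$, it suffices to bound the permanent $\sum_\pi\prod_ig_i(\pi(i))$ by $e^{2-n}n^2$.

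Put $x_j=1/j$ and $y_j=1/(n+1-j)$. For $l$ in the support of a left or right row, respectively,

$$g_i(l)=x_l\prod_{l<j\le c_i}(1-x_j),\qquad g_i(l)=y_l\prod_{d_i\le j<l}(1-y_j).\tag{7}$$

Group the permutations of positive weight by the set $U$ of columns assigned to left rows. The number of left rows with $\pi(i)<j\le c_i$ is

$$k_j=|U\cap[j-1]|-\#\{\text{left }i:c_i<j\}.$$

The number of right rows with $d_i\le j\le\pi(i)$ is

$$l_j=\#\{\text{right }i:d_i\le j\}-|[j-1]\setminus U|.$$

Both numbers depend only on $U\cap[j-1]$.

Assign the columns in $U$ in decreasing order; column $j$ has $k_j+1$ available rows. Assign the other columns in increasing order; column $j$ has $l_j$ available rows. By (7), the total weight of the group is $\prod_jw_j$, where

$$w_j=\begin{cases}(k_j+1)x_j(1-x_j)^{k_j}(1-y_j)^{l_j},&j\in U,\\ l_jy_j(1-x_j)^{k_j}(1-y_j)^{l_j-1},&j\notin U.\end{cases}$$

Here $0^0=1$, and the second value is zero if $l_j=0$. Given $U\cap[j-1]$, put $z=(k_j+1)x_j+l_jy_j$. The two possible values of $w_j$ sum to at most

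$$ze^{-z+x_j+y_j}\le e^{-1+x_j+y_j}.$$

Sum over the membership in $U$ of $n$, then of $n-1$, and so on. The permanent is at most $\exp(-n+2\sum_{j\le n}1/j)\le e^{2-n}n^2$. ∎

The next lemma removes the factor $n^2$ for nearly constant functions. It reveals the rows in random order, a device used by Radhakrishnan (1997) and Barber (2024).

**Lemma 4.** *Let $n\ge2$ and $\kappa=(n-1)^{-1}\sum_{k=2}^n1/k$. Suppose that $f_i:[n]\to[0,1/(4\kappa)]$ has mean one and variance $V_i$, for $i\in[n]$. Then*
$$\mathbb E\prod_if_i(\pi(i))\le\exp\Big(4\kappa\sum_iV_i\Big).$$

*Proof.* We first show that nonnegative functions $h_i$ with $\bar h_i\le1$ satisfy

$$\mathbb E\prod_i\frac{h_i(\pi(i))}{\kappa h_i(\pi(i))+1-\kappa}\le1.\tag{8}$$

By continuity, assume $h_i>0$. Reveal $\pi$ one row at a time, in an independent uniform order. Let $m_i$ be the average of $h_i$ over the columns still available just before row $i$ is revealed. Successive conditioning gives $\mathbb E\prod_ih_i(\pi(i))/m_i=1$.

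Condition on $\pi$ and on there being $k$ available columns at row $i$. The mean of $m_i$ is then $\theta_kh_i(\pi(i))+(1-\theta_k)\bar h_i$, where $\theta_k=(n-k)/\{k(n-1)\}$. The average of $\theta_k$ over $k\in[n]$ is $\kappa$. Jensen's inequality gives $\mathbb E(\prod_im_i^{-1}\mid\pi)\ge\prod_i\mathbb E(m_i\mid\pi)^{-1}$, and (8) follows.

Now set $c_i=(1+4\kappa V_i)^{-1}$, $g_i=c_if_i$ and $h_i=(1-\kappa)g_i/(1-\kappa g_i)$. The $i$th factor in (8) equals $g_i(\pi(i))$. Also,

$$(1-\kappa)(h_i-1)=g_i-1+\frac{\kappa(g_i-1)^2}{1-\kappa g_i}.$$

The mean of the right side is at most $-(1-c_i)+2\kappa\{c_i^2V_i+(1-c_i)^2\}$. This is nonpositive, because $1-c_i=4\kappa c_iV_i$ and the hypotheses force $\kappa\le1/4$. Thus (8) applies and gives $\mathbb E\prod_if_i(\pi(i))\le\prod_i(1+4\kappa V_i)$. ∎

### B.2 Proof of part (a)

For an index vector $\mathbf j=(j_i)$, write $S(\mathbf j)=\sum_ia_{ij_i}$. Let $b=\mathbb P\{S(J)\ge t\}$. We prove that, for every integer $L$ above a universal $L_0$,

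$$\mathbb P\{S(\pi)\ge t\}\le L^C(b+e^{-L}).\tag{9}$$

Taking $L=\max\{L_0,\lceil\log(1/b)\rceil\}$ then proves the theorem. If $b=0$, both tails vanish. The case $n=1$ is trivial.

**Step 1. Small matrices.** Apply Lemma 2 to $Z_i=a_{iJ_i}$ with $M=F=n^2$. Its hypothesis holds because $f_i\le n$. A positive $b$ is at least $n^{-n}\ge e^{-M}$. Markov's inequality and Lemma 3 therefore give, for every monotone matrix,

$$\mathbb P\{S(\pi)\ge t\}\le n^C\,\mathbb P\{S(J)\ge t\}.\tag{10}$$

This proves (9) if $n\le L^7$. From now on assume $n>L^7$, and set

$$r=150L,\qquad m=8r,\qquad w=L^6.$$

**Step 2. Redrawing the end columns.** Call the first $w$ columns and the last $w$ columns the two *end blocks*. Form $\tilde\pi$ from $\pi$ by redrawing each value in an end block, independently and uniformly within that block.

Given the rows sent into one block and all the other assignments, (10) applies to the resulting $w\times w$ submatrix. Using this once for each block gives

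$$\mathbb P\{S(\pi)\ge t\}\le L^C\,\mathbb P\{S(\tilde\pi)\ge t\}.\tag{11}$$

The redrawing kernel is doubly stochastic. Hence, for any set $I$ of $k\le m$ rows and any columns $j_i$,

$$\mathbb P\{\tilde\pi(i)=j_i\text{ for all }i\in I\}\le\frac{(n-k)!}{n!}\le2n^{-k}.\tag{12}$$

**Step 3. Recording the large entries.** By shifting the rows and $t$, assume that zero is a median of each row. Let $u\ge0$ be the $(rn)$th largest entry of the matrix. Let $\nu_i$ and $\rho_i$ be the fractions of entries in row $i$ that are $>u$ and $\ge u$, respectively. Then

$$\nu_i\le\tfrac12,\qquad\sum_i\nu_i\le r,\qquad\rho:=\sum_i\rho_i\ge r.$$

Call a set $I$ of rows *good* if $|I|<m$ and $\sum_{i\notin I}\rho_i\ge r/10$. Let $I^+=\{i:a_{i\tilde\pi(i)}>u\}$. By (12), $\mathbb P(I\subseteq I^+)\le2\prod_{i\in I}\nu_i$ whenever $|I|\le m$. Consequently,

$$\mathbb P(|I^+|\ge m)\le\frac{2r^m}{m!}\le2e^{-m},$$

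$$\mathbb E\Big[\prod_{i\in I^+}(1+\rho_i);\ |I^+|<m\Big]\le2\prod_i(1+\rho_i/2)\le2e^{\rho/2}.$$

If $\sum_{i\notin I^+}\rho_i<r/10$, the product inside the expectation is at least $2^{0.9\rho}\ge e^{0.6\rho}$. So $I^+$ fails to be good with probability at most $2e^{-m}+2e^{-r/10}\le e^{-L}$.

Next, mark each row independently with probability $1/r$. For $\mathbf j=\tilde\pi$ or $\mathbf j=J$, put $Z_i=\min(a_{ij_i},u)$ on marked rows and $Z_i=a_{ij_i}$ on the others. Then $Z=\sum_iZ_i\le S(\mathbf j)$.

The *record* is $R=(I,(j_i)_{i\in I})$, where $I$ is the set of unmarked rows with $a_{ij_i}>u$. A record is good if its set $I$ is good. We write $\tilde{\mathbb P}$ for the model with $\mathbf j=\tilde\pi$ and $\mathbb P$ for the model with $\mathbf j=J$.

When $|I^+|<m$, no row of $I^+$ is marked with probability at least $(1-1/r)^{8r}\ge e^{-9}$. In that case $I=I^+$ and $Z=S(\tilde\pi)$. Hence

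$$\mathbb P\{S(\tilde\pi)\ge t\}\le e^{-L}+e^9\sum_{R\text{ good}}\tilde{\mathbb P}(R,\ Z\ge t).\tag{13}$$

**Step 4. Reversing Chernoff's bound given the record.** Fix a good record $R$. Let $\omega_i(j)=1$ if $a_{ij}\le u$, and $\omega_i(j)=1/r$ otherwise. Note that $1/2\le1-\nu_i\le\bar\omega_i\le1$.

Under $\mathbb P(\cdot\mid R)$, the variables $Z_i$ with $i\notin I$ are independent. Each equals $\min(a_{ij},u)$, with $j$ drawn with probability $\omega_i(j)/(n\bar\omega_i)$. Thus

$$\mathbb P(Z_i\le0\mid R)\ge\frac12,\qquad\mathbb P(Z_i\ge0\mid R)\ge\frac1{2r},\qquad\mathbb P(Z_i=u\mid R)\ge\frac{\rho_i}r.$$

Define $f_i$ and $K(\lambda)$ for these conditional laws as in Lemma 2. Suppose that $e^{\lambda u}\ge2r$.

- If $\mathbb E(e^{\lambda Z_i}\mid R)\ge2$, then $f_i\le1/2$ on $\{Z_i\le0\}$. Row $i$ contributes at least $\psi(1/2)/2>1/14$ to $K$.
- Otherwise, $f_i\ge r$ on $\{Z_i=u\}$. Row $i$ contributes at least $\psi(r)\rho_i/r\ge\rho_i$.

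In both cases the contribution is at least $\rho_i/14$, so $K(\lambda)\ge r/140>L$.

It follows that $K(\lambda)\le L$ implies $e^{\lambda u}<2r$, and then $f_i\le F:=4r^2$. The variables $Z_i$ with $i\in I$ are constant given $R$. Lemma 2 with $M=L$ now gives $\lambda=\lambda_R\ge0$ such that $K(\lambda)\le L$ and

$$\mathbb E[e^{\lambda(Z-t)};R]\le L^C\{\mathbb P(R,\ Z\ge t)+e^{-L}\,\mathbb P(R)\}.\tag{14}$$

**Step 5. Comparing generating functions.** For this $\lambda$, we claim that

$$\tilde{\mathbb E}[e^{\lambda Z};R]\le C\,\mathbb E[e^{\lambda Z};R].\tag{15}$$

For $i\notin I$, let $\varphi_i(j)$ be proportional to $\omega_i(j)e^{\lambda\min(a_{ij},u)}$, with $\bar\varphi_i=1$. Let $V_i$ be its variance over uniform $j$. Viewing $f_i$ as a function of the column, we have $\varphi_i=\omega_if_i/\bar\omega_i\le2F$. Writing $\varphi_i-1=(\omega_i/\bar\omega_i)(f_i-1)+(\omega_i/\bar\omega_i-1)$ gives

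$$V_i\le4\,\mathbb E\{(f_i-1)^2\mid R\}+4\nu_i.$$

Since $(x-1)^2\le2F\psi(x)$ on $[0,F]$, we obtain $V:=\sum_{i\notin I}V_i\le8FL+4r\le CL^3$.

Let $\tilde\varphi_i$ be $\varphi_i$ with its values on each end block replaced by their average. Put $k=|I|$. Averaging over the marks and the redraws shows that the ratio of the two expectations in (15) equals

$$n^k\,\mathbb E\Big[\mathbb 1\{\tilde\pi(i)=j_i,\ i\in I\}\prod_{i\notin I}\tilde\varphi_i(\pi(i))\Big].$$

By (12), it suffices to bound the conditional mean of the product given $(\pi(i),\tilde\pi(i))_{i\in I}$. Under this conditioning, the other rows are matched uniformly to the columns outside $D=\pi(I)$.

For every $i\notin I$ and every column $j$,

$$1-\tilde\varphi_i(j)\le\sqrt{nV_i/w}+n\nu_i/w.\tag{16}$$

If $j$ is in an end block, this is the Cauchy–Schwarz inequality. If $j$ is outside the end blocks and $a_{ij}\le u$, then $\varphi_i(j)$ is at least every value of $\varphi_i$ on the block at the low end of row $i$, so the same bound holds. If $j$ is outside the end blocks and $a_{ij}>u$, then a whole end block exceeds $u$, so $n\nu_i/w\ge1$.

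Summing (16) over $i$ gives, for large $L$,

$$\frac1n\sum_{i\notin I}\{1-\tilde\varphi_i(j)\}\le\sqrt{V/w}+r/w\le1/m.\tag{17}$$

The mean of $\tilde\varphi_i$ outside $D$ is

$$\mu_i=1+\frac1{n-k}\sum_{j\in D}\{1-\tilde\varphi_i(j)\}\ge1-\frac{2Fm}{n-m}\ge\frac12.$$

By (17), $\prod_i\mu_i\le\exp\{\sum_i(\mu_i-1)\}\le e^2$.

On the $n-k$ remaining columns, the functions $\tilde\varphi_i/\mu_i$ have mean one. They are bounded by $4F=O(L^2)$, and their variances sum to at most $8V=O(L^3)$. In dimension $n-k$, Lemma 4 has $\kappa=O(L^{-6})$, so it bounds the mean of their product by $e$ for large $L$. This proves (15), with constant $2e^3$.

**Step 6. Summing over records.** Markov's inequality, (15) and (14) give

$$\tilde{\mathbb P}(R,\ Z\ge t)\le L^C\{\mathbb P(R,\ Z\ge t)+e^{-L}\,\mathbb P(R)\}$$

for every good $R$. Distinct records are disjoint events, and $Z\le S(J)$ under $\mathbb P$. Summing over $R$ and using (13) and (11) proves (9). ∎

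### B.3 Proof of part (b)

Put $T'=\sum_iq_i\varepsilon_{\pi(i)}$ and $T^\circ=\sum_iq_i\varepsilon_{J_i}$. By (1), $T'-T_n$ has the law of $\Lambda_n$. Also, the permutation $p$-value $\mathrm{pv}'=\mathbb P(T'\ge T_n\mid\varepsilon)$ satisfies $\mathbb P(\mathrm{pv}'\le x)\le x$ for all $x\ge0$.

Let $s^2=\mathbb E\sum_i(\varepsilon_i-\bar\varepsilon)^2/(n-1)$. Exchangeability gives $\mathbb E(z^\top\varepsilon)^2=s^2\|z\|_2^2$ for every $z$ whose entries sum to zero. Let $H_1$ be the projection onto constants. Since $\sum_iq_i=0$,

$$\mathbb E(T^\circ-T_n^*)^2=\frac{\|q\|_2^2}{n}\,\mathbb E\|(H-H_1)\varepsilon\|_2^2\le\sigma_n^2\,\frac pn.\tag{18}$$

Define

$$D_1=\mathbb P(|T'-T_n|\le\delta\sigma_n\mid\varepsilon),\qquad D_2=\mathbb P(|T^\circ-T_n^*|>\delta\sigma_n\mid\varepsilon).$$

Apply part (a) conditionally on $\varepsilon$, at the threshold $T_n+\delta\sigma_n$. This gives

$$\mathrm{pv}'\le D_1+\Psi(\mathrm{pv}_n+D_2).\tag{19}$$

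If the test rejects and $D_1,D_2\le\eta$, then $\mathrm{pv}'\le\eta+\Psi(\alpha+\eta)$. Markov's inequality for $D_1$ and $D_2$, together with (18), gives the stated bound.

For $p=2$ with restricted residuals, $T_n^*=T^\circ$. Part (a) then gives $\mathrm{pv}'\le\Psi(\mathrm{pv}_n)$ directly. ∎

## C Proofs of Theorems 3–4

### C.1 Proof of Theorem 3

**Part (a).** We couple the two sampling schemes, in the spirit of Hájek (1961). Order the rows so that $|q_1|\ge\dots\ge|q_n|$. Successively set $\pi(i)=J_i$ if that column is unused, and otherwise draw $\pi(i)$ uniformly from the unused columns. Then $\pi$ is uniform, and

$$\mathbb P\{J_i=\pi(l)\}=\begin{cases}1/n,&l<i,\\1-(i-1)/n,&l=i,\\0,&l>i.\end{cases}$$

The coupling is invariant under relabeling the columns. Hence, for $v_i=\varepsilon_i-\bar\varepsilon$,

$$\mathbb E(v_{J_i}v_{\pi(l)})=s^2\big[\mathbb P\{J_i=\pi(l)\}-1/n\big].$$

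We also have $\mathbb E(T')^2=\sigma_n^2$, $\mathbb E(T^\circ)^2=(1-1/n)\sigma_n^2$ and $2\sum_{i<l}q_iq_l=-\|q\|_2^2$. Expanding the square gives

$$\mathbb E(T'-T^\circ)^2=\frac{2s^2}n\sum_i(i-1)q_i^2\le\frac{s^2\|q\|_1^2}n=\chi_n\sigma_n^2.$$

With (18), this yields $\mathbb E(T'-T_n^*)^2=o(\sigma_n^2)$. Replace $T^\circ$ by $T'$ in the definition of $D_2$. In place of (19), we then have $\mathrm{pv}'\le\mathrm{pv}_n+D_1+D_2$. If $\delta=\delta_n\to0$ slowly enough, both $D_1$ and $D_2$ tend to zero in probability. This proves (a).

**Part (b).** Normalize $\|q\|_2=1$. The empirical law of the values $\sqrt n\,q_i$ has mean zero, second moment one and absolute mean $\sqrt{\chi_n}$. Along a subsequence, it converges weakly to a law $Q$ with mean zero and finite positive variance. We take limits along this subsequence.

For $c\in\{-1,1\}$, let
$$\varepsilon=c\sqrt n\,e_U+\zeta,$$
where $U$ is uniform on $[n]$ and $\zeta$ is an independent standard normal vector. Then $\sigma_n^2=2$. Given $G,G',U$, the spacing $\Lambda_n$ is normal with variance $2-2q^\top GG'^\top q$. This variance tends to 2 in probability, because $\mathbb E(q^\top Gq)^2=1/(n-1)$. Thus the sequence is regular.

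Let $W=\xi+Z$ and $W^*=\sum_{l\le N}\xi_l+Z$, where $\xi,\xi_l\sim Q$, $N\sim\mathrm{Poisson}(1)$ and $Z\sim\mathcal N(0,1)$ are independent. Clearly $T_n\Rightarrow cW$.

To find the bootstrap limit, form $J'$ by redrawing uniformly from $[n]\setminus\{U\}$ each $J_i$ that equals $U$. By (18) and $\|q\|_1\le\sqrt n$,

$$T_n^*=c\sum_{i:J_i=U}\sqrt n\,q_i+\sum_iq_i\zeta_{J_i'}+o_P(1).$$

Given $(U,\zeta)$, the two sums are independent. The characteristic function of the first sum tends to $\exp(\hat Q-1)$, where $\hat Q$ is the characteristic function of $Q$.

For the second sum, couple each draw optimally with its own independent standard normal variable, as in Bickel and Freedman (1983). The quadratic Wasserstein distance of the sum from $\mathcal N(0,1)$ is then at most that of the empirical law of $(\zeta_i)_{i\ne U}$, which tends to zero in probability. So the conditional law of $T_n^*$ converges in probability to that of $cW^*$.

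The variables $W$ and $W^*$ have mean zero, equal variances and positive densities. Their laws differ. Otherwise $\hat Q=\exp(\hat Q-1)$, and since the roots of $z=e^{z-1}$ are isolated, continuity would force $\hat Q\equiv1$.

Let $g$ and $g^*$ be their quantile functions. The limiting size exceeds $\alpha$ for $c=1$ if $g^*(1-\alpha)<g(1-\alpha)$, and for $c=-1$ if $g^*(\alpha)>g(\alpha)$. Suppose that neither happens for any $\alpha<1/2$. Then the integrand in

$$\int_0^1(g^*-g)\,\{g^*+g-g^*(\tfrac12)-g(\tfrac12)\}$$

is nonnegative. The integral is zero because the first two moments agree. Since $g^*+g$ is strictly increasing, this forces $g^*=g$, a contradiction. ∎

### C.2 Proof of Theorem 4

Choose an integer $k>1/(2\pi\alpha^2)$. Use the model of Section A.1 with $k$ outliers equal to $1$ and $K$ outliers equal to $k/K$. Under $H_0$, the observed statistic is $A(\varepsilon)/\sqrt{B(\varepsilon)}$.

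First evaluate the two limits in Lemma 1 with every $\xi$ set to $-1$. The observed ratio $A/\sqrt B$ is

$$-\frac{2k}{\sqrt{k+k^2/K}}>-2\sqrt k.$$

The bootstrap ratio is

$$-\frac{N+kN'/K}{\sqrt{N+k^2N'/K^2}},$$

where $N\sim\mathrm{Poisson}(k)$ and $N'\sim\mathrm{Poisson}(K)$ are independent. As $K\to\infty$, it converges in law to $-(N+k)/\sqrt N$, read as $-\infty$ when $N=0$.

By the arithmetic–geometric mean inequality, this limit is less than $-2\sqrt k$ unless $N=k$. It also tends to $-\infty$ as $N$ grows. So there is $t<-2\sqrt k$ such that the limit is below $t$ for every integer $N\ne k$. Moreover,
$$\mathbb P(N=k)\le(2\pi k)^{-1/2}<\alpha.$$

Define a closed set and an open set by

$$\mathcal C=\{(a,b):b\ge0,\ a\ge t\sqrt b\}\cup\{b=0\},\qquad\mathcal O=\{(a,b):b>0,\ a>t\sqrt b\}.$$

Fix $K$ large. With $\xi\equiv-1$, the bootstrap limit gives $\mathcal C$ probability below $\alpha$, while the observed limit lies in $\mathcal O$.

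Now let $Q$ have mass $1-\eta$ uniformly on $[-1-\eta,-1]$, and mass $\eta$ uniformly on a unit interval placed so that the mean is zero. As $\eta\to0$, $Q$ converges weakly to the point mass at $-1$. Both limits in Lemma 1 then converge weakly to the ones just computed. Fix $\eta$ so small that the bootstrap limit still gives $\mathcal C$ probability below $\alpha$, and the observed limit gives $\mathcal O$ probability at least $1-\delta$.

By Lemma 1, for all large $n$ the test rejects whenever $(A,B)(\varepsilon)\in\mathcal O$. Hence $\liminf_n\mathbb E(\phi_n^s)\ge1-\delta$. ∎
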